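# NORMAL STABILITY OF PSEUDO–LIPSCHITZIAN SET–VALUED MAPPINGS AND CORSON'S PROPERTY (C)

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the pairs of Banach spaces $X,Z$ for which every partially normally stable, pseudo–Lipschitzian set–valued mapping from $X$ into $Z$ with closed graph is partially compactly epi–Lipschitzian. For mappings with convex graph, the condition is that $Z$ has Corson's property (C). Without convexity, it is that $Z$ is finite dimensional or that both dual balls have countable tightness in the weak–star topology. The uniform and Clarke variants of the question are also settled. The main step shows that a Banach space fails (C) exactly when it contains a closed convex cone with empty interior for which every bounded sequence has an upper bound.

2020 *Mathematics Subject Classification.* 49J52, 49J53, 46B26, 54A25.

*Key words and phrases.* Normally stable set–valued mappings, compactly epi–Lipschitzian sets, approximate subdifferential, property (C), countable tightness.

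**Introduction.** J.M. Borwein and H.M. Strojwas [4] introduced compactly epi–Lipschitzian sets, and A. Jourani and L. Thibault [14] gave a partial version of the notion for set–valued mappings. Such hypotheses prevent multipliers from vanishing in a weak–star limit. B. El Abdouni and L. Thibault [9] isolated this consequence under the name of *partial normal stability*. They used it to obtain metric regularity and multiplier rules for the problem

$$(P)\qquad \text{Minimize } F(x)\quad\text{subject to } x\in S \text{ and } G(x)\cap D\neq\emptyset ,$$

with $F$ and $G$ pseudo–Lipschitzian. Their model of a partially normally stable mapping is a partially compactly epi–Lipschitzian one. We ask whether there are any others.

The definition in [9] has an unusual form: it tests *sequences* of normals, but against the limits of all their *subnets*. Conditions using only nets, or only convergent sequences, have been studied. A.D. Ioffe [13] showed that the condition on nets characterizes compactly epi–Lipschitzian sets. The convex sets of this kind were described by J.M. Borwein, Y. Lucet and B.S. Mordukhovich [3]. M. Fabian and B.S. Mordukhovich [11] compared sequential and topological normal compactness. They obtained equivalence in a class containing the weakly compactly generated spaces, and counterexamples in spaces whose dual ball is not weak–star sequentially compact and in a smooth Asplund space. To our knowledge, the mixed condition of [9] has not been examined in this way.

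This paper gives necessary and sufficient conditions on the spaces. Call a Banach space *tight* if its dual ball has countable tightness in the weak–star topology. Consider mappings $G:X\rightrightarrows Z$ with closed graph that are pseudo–Lipschitzian around a point of the graph. The hypothesis on the left forces every such $G$ to be partially compactly epi–Lipschitzian at that point if and only if the condition on the right holds.

| Hypothesis on $G$ at the point | Condition on the spaces |
|---|---|
| partially normally stable, with convex graph | $Z$ has (C) |
| partially uniformly normally stable | $Z$ is tight |
| partially normally stable | $\dim Z<\infty$, or $X$ and $Z$ are tight |
| partially uniformly normally stable in Clarke's sense | $Z$ has (C) |
| partially normally stable in Clarke's sense | $\dim Z<\infty$, or $X$ is tight and $Z$ has (C) |

These are Theorems 3.5, 4.2 and 4.3. No additional set–theoretic axiom is used. For pseudo–Lipschitzian data, normal stability thus brings no new examples when both spaces are separable or reflexive. It does bring new ones, even among convex cones, when $Z$ is $\ell_\infty$, $L^\infty[0,1]$ or $C[0,1]^*$.

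The necessity of (C) rests on Proposition 3.1, a convex version of the theorem of I. Juhász and Z. Szentmiklóssy [15] on convergent free sequences.

## 1. Preliminaries

Throughout, $X$ and $Z$ are real Banach spaces, $E=X\times Z$ carries the sum norm, and $\mathbb B$ denotes a closed unit ball. Topological terms in a dual space refer to the weak–star topology unless another one is named. The mapping $G:X\rightrightarrows Z$ has a closed graph $\Gamma$, and $\bar p=(\bar x,\bar z)\in\Gamma$. We write $p^*=(x^*,z^*)$ for elements of $E^*$.

The mapping $G$ is *$\gamma$–pseudo–Lipschitzian* around $\bar p$ if, for some $r>0$ and all $x,x'\in\bar x+r\mathbb B_X$,

$$G(x)\cap(\bar z+r\mathbb B_Z)\subset G(x')+\gamma\|x-x'\|\mathbb B_Z. \tag{1.1}$$

It is *partially compactly epi–Lipschitzian* at $\bar p$ if there are $r>0$ and norm compact sets $H\subset X$, $K\subset Z$ such that

$$\Gamma\cap(\bar p+r\mathbb B_E)+t(\{0\}\times r\mathbb B_Z)\subset\Gamma-t(H\times K)\qquad(0<t\le r). \tag{1.2}$$

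This always holds when $\dim Z<\infty$.

We denote the approximate and Clarke subdifferentials by $\partial_A$ and $\partial_C$, and use the following facts from [12] (see also [9, Section 1]). For Lipschitz functions, $\partial_A$ satisfies Fermat's rule and the sum rule, has a norm × weak–star closed graph, and reduces to the usual subdifferential in the convex case. The set $\partial_Cf(p)$ is the closed convex hull of $\partial_Af(p)$. For $p_0\in\Gamma$, the set $\partial_Ad(p_0;\Gamma)\subset\mathbb B_{E^*}$ is stable under multiplication by $[0,1]$, and

$$\partial_Ad(p_0;\Gamma)=\bigcap_Y\ \limsup_{p\to p_0,\ p\in\Gamma,\ \varepsilon\downarrow0}\ \Big\{p^*:\langle p^*,h\rangle\le\varepsilon\|h\|+\liminf_{t\downarrow0}\frac{d(p+th;\Gamma)}t\ \ \forall h\in Y\Big\}. \tag{1.3}$$

Here $Y$ runs over the finite dimensional subspaces of $E$, and the upper limit is taken along nets.

**Definition 1.1** ([9, Definition 2.3]). A *normal sequence of level $c>0$* at $\bar p$ is a sequence $(x_k^*,z_k^*)\in\partial_Ad(p_k;\Gamma)$ with $p_k\in\Gamma$, $p_k\to\bar p$ and $\|z_k^*\|\ge c$. The mapping $G$ is *partially normally stable* at $\bar p$ if no normal sequence has $(0,0)$ as a cluster point. It is *partially uniformly normally stable* at $\bar p$ if no normal sequence has a cluster point of the form $(x^*,0)$.

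In [9] the requirement on the norms is written $\lim\|z_k^*\|\ne0$. This gives the same notions, since the terms can be rescaled so that $\|z_k^*\|=c$.

We add the words *in Clarke's sense* for the stronger conditions obtained by replacing $\partial_A$ with $\partial_C$. A closed set $D\subset Z$ is *normally stable*, or *compactly epi–Lipschitzian*, when the constant mapping with value $D$ has the corresponding partial property.

A bounded subset of $Z^*$ will be called *countably closed* if it contains the closure of each of its countable subsets. By compactness, a continuous image of such a set is countably closed. The space $Z$ is *tight* if each point in the closure of a set $A\subset\mathbb B_{Z^*}$ is in the closure of a countable subset of $A$. In that case countably closed sets are closed.

The space $Z$ has *property* (C) of H.H. Corson [6] if every family of closed convex subsets of $Z$ with empty intersection has a countable subfamily with empty intersection. We need five known theorems.

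- **Pol [17].** $Z$ has (C) if and only if each point in the closure of a set $A\subset\mathbb B_{Z^*}$ is in the closed convex hull of a countable subset of $A$.
- **Kaplansky** (see [10]). A point in the weak closure of a subset of a Banach space is in the weak closure of a countable part of that subset.
- **Josefson–Nissenzweig** (see [7]). If $\dim Z=\infty$, the unit sphere of $Z^*$ contains a weak–star null sequence.
- **Talagrand [19].** If $\mathbb B_{Z^*}$ maps continuously onto $[0,1]^{\omega_1}$, then $Z$ contains an isomorphic copy of $\ell_1(\omega_1)$.
- **Shapirovskii [18].** If a compact Hausdorff space does not map continuously onto $[0,1]^{\omega_1}$, then each nonempty closed subset $\Phi$ has a point $y$ with a countable local $\pi$–base in $\Phi$. This is a sequence of nonempty relatively open subsets of $\Phi$ such that every neighborhood of $y$ contains one of them.

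Weakly compactly generated spaces are tight, tight spaces have (C), and spaces containing $\ell_1(\omega_1)$ fail (C). G. Martínez-Cervantes and A. Poveda [16] proved that (C) implies tightness under the Proper Forcing Axiom. We do not use their result.

## 2. Sufficient conditions

Our first lemma is a version, for pseudo–Lipschitzian mappings, of Ioffe's dual criterion [13]. We prove it because we need one fixed level $c$.

**Lemma 2.1.** *Let $G$ be $\gamma$–pseudo–Lipschitzian around $\bar p$, with $\gamma\ge1$, and put $c=1/(4\gamma)$. Suppose that there are $\delta>0$ and $e_1,\dots,e_m\in E$ such that*

$$\max_i\langle p^*,e_i\rangle\ge1\quad\text{whenever } p\in\Gamma,\ \|p-\bar p\|\le\delta,\ p^*\in\partial_Ad(p;\Gamma),\ \|z^*\|\ge c. \tag{2.1}$$

*Then (1.2) holds for some $r,H,K$. If all $e_i$ lie in $\{0\}\times Z$, one can take $H=\{0\}$.*

*Proof.* Decrease $\delta$ so that (1.1) holds with $r=\delta$. Put $\Pi=\operatorname{co}\{0,e_1,\dots,e_m\}$ and $\mu=2+\max_i\|e_i\|$. Fix $p_0\in\Gamma$, $w\in\{0\}\times\mathbb B_Z$ and $t>0$ with $\|p_0-\bar p\|+2\mu t\le\delta$. On $\Gamma\times[0,t]\times\mathbb R_+^m$ consider

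$$\theta(p,s,\lambda)=\Big\|p_0+sw-\sum_i\lambda_ie_i-p\Big\|+2c(t-s)+\frac12\sum_i\lambda_i .$$

We have $\theta(p_0,0,0)=2ct$. Given $\varepsilon>0$, Ekeland's principle [8] provides a point $(p,s,\lambda)$ at which $\theta\le2ct$ and which minimizes $\theta$ plus $\varepsilon$ times the distance to this point. In particular $\sum\lambda_i\le t$ and $\|p-p_0\|\le\mu t$.

Suppose that $s<t$. Replace the constraint $p\in\Gamma$ by the penalty $(1+\varepsilon)d(p;\Gamma)$, and penalize the constraints on $(s,\lambda)$ likewise [5, Proposition 2.4.3]. All terms other than the first penalty are convex and Lipschitz. Since $s$ and each $\lambda_i$ may be increased, the sum rule gives $q^*\in\mathbb B_{E^*}$ and $p^*\in\partial_Ad(p;\Gamma)$ with

$$\|q^*-(1+\varepsilon)p^*\|\le\varepsilon,\qquad\langle q^*,w\rangle\ge2c-\varepsilon,\qquad\langle q^*,e_i\rangle\le\tfrac12+\varepsilon .$$

Hence $\|z^*\|\ge2c-3\varepsilon$ and $\langle p^*,e_i\rangle\le\frac12+2\mu\varepsilon$ for all $i$. For small $\varepsilon$ this contradicts (2.1).

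We may therefore assume $s=t$. With $e=\sum\lambda_ie_i\in t\Pi$ we get

$$p_0+tw-e=p+(\xi,\zeta),\qquad\|\xi\|+\|\zeta\|\le2ct .$$

By (1.1) there is $\zeta'$ with $\|\zeta'\|\le\gamma\|\xi\|$ and $p_1:=p+(\xi,\zeta')\in\Gamma$. As $\|\zeta-\zeta'\|\le t/2$, we obtain

$$p_0+tw=e+p_1+\tfrac t2w_1,\qquad w_1\in\{0\}\times\mathbb B_Z,\qquad\|p_1-p_0\|\le\mu t .$$

The triple $(p_1,w_1,t/2)$ satisfies the conditions imposed on $(p_0,w,t)$. Iteration produces a Cauchy sequence in $\Gamma$, and in the limit $p_0+tw\in\Gamma+2t\Pi$. Take for $H$ and $K$ the two projections of $-2\Pi$. □

Let $T_c$ be the set of all cluster points of normal sequences of level $c$ at $\bar p$. Since $\partial_A$ has a closed graph,

$$T_c\subset\partial_Ad(\bar p;\Gamma). \tag{2.2}$$

The next argument is of the kind used for countable fan tightness in [1].

**Lemma 2.2.** *The set $T_c$ is countably closed.*

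*Proof.* For each $j\ge1$, let $t_j$ be a cluster point of a normal sequence $(p^*_{j,k})_k$ of level $c$, with base points $p_{j,k}$. After deleting finitely many terms for each $j$, we have $\|p_{j,k}-\bar p\|\le1/j$ for all $k$. Each neighborhood of $\bar p$ then contains $p_{j,k}$ for all but finitely many pairs $(j,k)$. An enumeration of the pairs therefore gives a single normal sequence of level $c$. Its cluster points form a closed subset of $T_c$ containing every $t_j$. □

Pol's theorem produces convex combinations, whose norms may be small. The following lemma overcomes this difficulty.

**Lemma 2.3.** *Let $Z$ have (C), let $M\subset\mathbb B_{Z^*}$ be convex, and put $M_c=\{z^*\in M:\|z^*\|\ge c\}$. Suppose that, for every $c>0$, no countable subset of $M_c$ has $0$ in its closure. Then $0\notin\operatorname{cl}M_c$ for every $c>0$.*

*Proof.* By Kaplansky's theorem, $0$ is not in the closure of $M_c$ for the weak topology of $Z^*$. So there are nonzero $\xi_1,\dots,\xi_m\in Z^{**}$ such that $M_c$ is covered by the sets

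$$A_i=\{z^*\in M:\langle\xi_i,z^*\rangle\ge1\}.$$

Each $A_i$ is convex and contained in $M_{1/\|\xi_i\|}$. If $0\in\operatorname{cl}A_i$, Pol's theorem places $0$ in the closure of the rational convex combinations of a countable subset of $A_i$. This contradicts the assumption. Hence $0$ is outside the closure of $A_1\cup\dots\cup A_m$. □

**Theorem 2.4.** *Let $G$ be pseudo–Lipschitzian around $\bar p$, and assume one of the following:*

i) *$G$ is partially uniformly normally stable at $\bar p$;*

ii) *$G$ is partially normally stable at $\bar p$, and $X$ is tight.*

*Assume also that $Z$ is tight, or else that $Z$ has (C) and the stability assumed in* i) *or* ii) *holds in Clarke's sense. Then $G$ is partially compactly epi–Lipschitzian at $\bar p$. In case* i) *one can take $H=\{0\}$.*

*Proof.* Take $c$ as in Lemma 2.1 and write $T=T_c$. For $A\subset E^*$, let $A'$ denote the projection of $A$ on $Z^*$ in case i), and the section $\{z^*:(0,z^*)\in A\}$ in case ii). The set $T'$ is countably closed by Lemma 2.2, and $0\notin T'$.

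We claim that $0\notin\operatorname{cl}T'$. If $Z$ is tight, then $T'$ is closed and the claim follows. Under the other assumption, put $M=(\partial_Cd(\bar p;\Gamma))'$. Stability in Clarke's sense, applied with $p_k=\bar p$, shows that this convex set satisfies the hypothesis of Lemma 2.3. The set $T'$ contains no norm null sequence, because it is countably closed and omits $0$. By (2.2), $T'\subset M_{c'}$ for some $c'>0$, and Lemma 2.3 proves the claim.

Choose a closed neighborhood $V$ of $0$ in $Z^*$ disjoint from $T'$. In case i), $T$ misses $X^*\times V$. In case ii), the projection of $T\cap(X^*\times V)$ on $X^*$ omits $0$ and is countably closed, hence closed. So $T$ misses $U\times V$ for some neighborhood $U$ of $0$ in $X^*$.

In both cases $T$ misses a closed set $\{p^*:\max_i\langle p^*,e_i\rangle\le1\}$, where $e_1,\dots,e_m\in E$. In case i) the $e_i$ can be taken in $\{0\}\times Z$. If (2.1) failed for every $\delta=1/k$, this set would contain a normal sequence of level $c$, and therefore a point of $T$. So Lemma 2.1 applies. □

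REMARK. The pseudo–Lipschitz assumption cannot be removed, even for convex graphs in Hilbert space. Let $X=Z=\ell_2$ and

$$G(x)=\{z:z_i^2\le x_i\text{ for all }i\}.$$

Normals at $(x,z)$ satisfy $z_i^*=-2z_ix_i^*$. There is thus no normal sequence at the origin, and $G$ is stable there in all the senses above. On the other hand, apply (1.2) to the origin and the $i$th coordinate vector, with $t$ fixed. It gives $t^2(r+k_i)^2\le th_i$ for some $(h,k)\in H\times K$. This fails for large $i$, since coordinates tend to zero uniformly on compact sets.

## 3. Necessary conditions

Part a) of the next proposition follows from the theorem of Juhász and Szentmiklóssy [15] that a compact space of uncountable tightness contains a convergent free sequence of length $\omega_1$. That statement gives no control of convex hulls, which part b) requires. We prove both parts together. The use of local $\pi$–bases and of irreducible maps onto a Cantor cube comes from the topological theory; see [15] and [2].

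**Proposition 3.1.** a) *If $Z$ is not tight, there is a family $(a_\alpha)_{\alpha<\omega_1}$ in $\mathbb B_{Z^*}$ such that*

$$\text{for each } z\in Z,\quad\langle a_\alpha,z\rangle=0\ \text{ for all sufficiently large }\alpha<\omega_1, \tag{3.1}$$

$$0\notin\operatorname{cl}\{a_\beta:\beta\le\alpha\}\quad\text{for all }\alpha<\omega_1. \tag{3.2}$$

b) *If $Z$ fails (C), the family can be chosen so that, in addition,*

$$0\notin\operatorname{cl}\operatorname{co}\{a_\beta:\beta\le\alpha\}\quad\text{for all }\alpha<\omega_1. \tag{3.3}$$

*Proof.* It suffices to find a bounded family. Also, (3.1) is equivalent to $a_\alpha\to0$, since countable subsets of $\omega_1$ are bounded.

*First case: $Z$ contains no copy of $\ell_1(\omega_1)$.* Write $[A]$ for the closure of $A$ in part a), and for its closed convex hull in part b). By the definition of tightness, or by Pol's theorem, there are $A\subset\mathbb B_{Z^*}$ and $\hat y\in\operatorname{cl}A$ with $\hat y\notin[A_0]$ for every countable $A_0\subset A$. Replace $A$ by the union of these sets $[A_0]$. Then $\hat y\in\operatorname{cl}A\setminus A$, and $[A_0]\subset A$ for every countable $A_0\subset A$.

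Choose recursively closed neighborhoods $V_\alpha$ of $\hat y$ and points $y_\alpha$ such that

$$V_\alpha\cap[\{y_\beta:\beta<\alpha\}]=\emptyset,\qquad y_\alpha\in A\cap\bigcap_{\beta\le\alpha}V_\beta .$$

The second choice is possible because $A$ is countably compact and meets every finite intersection of the $V_\beta$. The nonempty compact set

$$\Phi=\bigcap_{\alpha<\omega_1}\operatorname{cl}\{y_\beta:\beta\ge\alpha\}$$

lies in every $V_\alpha$. It therefore misses every set $[\{y_\beta:\beta<\alpha\}]$.

By the theorems of Talagrand and Shapirovskii, some $y\in\Phi$ has a countable local $\pi$–base in $\Phi$. By regularity, there are open subsets $U_n$ of $\mathbb B_{Z^*}$, each meeting $\Phi$, such that

$$I(V):=\{n:\Phi\cap\operatorname{cl}U_n\subset V\}\ne\emptyset$$

for every open neighborhood $V$ of $y$. Since $I(V\cap V')=I(V)\cap I(V')$, some ultrafilter $\mathcal U$ on $\mathbb N$ contains all the sets $I(V)$. As $U_n$ meets $\Phi$, we can choose $\beta(\alpha,n)\ge\alpha$ with $y_{\beta(\alpha,n)}\in U_n$. Put

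$$t_\alpha=\lim_{n,\mathcal U}y_{\beta(\alpha,n)},\qquad a_\alpha=t_\alpha-y .$$

Let $V$ be an open neighborhood of $y$. For $n\in I(V)$, the compact set $\operatorname{cl}U_n\setminus V$ misses $\Phi$, so it misses $\{y_\beta:\beta\ge\alpha_n\}$ for some $\alpha_n<\omega_1$. If $\alpha\ge\sup_{n\in I(V)}\alpha_n$, then $y_{\beta(\alpha,n)}\in V$ for all $n\in I(V)$, and hence $t_\alpha\in\operatorname{cl}V$. Thus $a_\alpha\to0$.

Any countably many $t_\beta$ lie in a single set $[\{y_\beta:\beta<\alpha'\}]$, which omits $y$. This gives (3.2) in part a) and (3.3) in part b).

*Second case: $Z$ contains a family $(u_\alpha)_{\alpha<\omega_1}$ equivalent to the basis of $\ell_1(\omega_1)$.* Put $R(z^*)=(\langle z^*,u_\alpha\rangle)_\alpha$ and $\Omega=\{0,1\}^{\omega_1}$. By the Hahn–Banach theorem, $R$ maps some compact subset of $Z^*$ onto $\Omega$. By Zorn's lemma there is a minimal such compact set $Q$. Choose any map $\sigma:\Omega\to Q$ with $R\circ\sigma=\mathrm{id}$.

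A *cylinder* is a subset of $\Omega$ obtained by fixing finitely many coordinates. Fix $z\in Z$ and $\varepsilon>0$. We show that every cylinder $W$ contains a cylinder on which $\langle\sigma(\cdot),z\rangle$ has oscillation at most $\varepsilon$. Take a nonempty relatively open subset $O$ of $Q\cap R^{-1}(W)$ on which $z$ has oscillation at most $\varepsilon$. By minimality, the open set $\Omega\setminus R(Q\setminus O)$ is nonempty. It is mapped by $\sigma$ into $O$, so any cylinder inside it will do.

A maximal disjoint family of cylinders with oscillation at most $\varepsilon$ thus has a dense union $W_{z,\varepsilon}$. The family is countable, because cylinders have positive product measure. So it involves only coordinates below some $\alpha(z,\varepsilon)<\omega_1$.

Let $\mathcal U$ be an ultrafilter on the set $\Omega$ containing all dense open sets and all neighborhoods of $0$. Let $\tau_\alpha:\Omega\to\Omega$ exchange $0$ and $1$ in every coordinate $\ge\alpha$, and put

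$$a_\alpha=\lim_{\omega,\mathcal U}\big(\sigma(\tau_\alpha\omega)-\sigma(\omega)\big).$$

For $\alpha\ge\alpha(z,\varepsilon)$, the map $\tau_\alpha$ preserves each cylinder of the above family. Since $W_{z,\varepsilon}\in\mathcal U$, we get $|\langle a_\alpha,z\rangle|\le\varepsilon$. Hence $a_\alpha\to0$. Since $\mathcal U$ converges to $0$, we also have $\langle a_\beta,u_\alpha\rangle=1$ for $\beta\le\alpha$. This gives (3.3), and so (3.2). □

The next lemma will locate the normals in our examples.

**Lemma 3.2.** *Let $p_0\in\Gamma$, let $M\subset E^*$ be nonempty and compact, and let $\kappa>0$. Suppose that for each boundary point $p$ of $\Gamma$ near $p_0$ there is $m\in M$, with $\|m\|\ge\kappa$, such that $\Gamma$ contains all points $p'$ near $p$ satisfying $\langle m,p'-p\rangle\ge0$. Then*

$$\partial_Ad(p_0;\Gamma)\subset-[0,1/\kappa]\,M .$$

*Proof.* For such $p$ and $m$, each $h\in E$ and small $t>0$, we have

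$$d(p+th;\Gamma)\le t\kappa^{-1}\max\{0,-\langle m,h\rangle\}.$$

At interior points of $\Gamma$ this holds with any $m\in M$. So if $p^*$ belongs to the set in braces in (1.3), separation in $Y^*$ gives $\lambda\in[0,1/\kappa]$ with $\|(p^*+\lambda m)|_Y\|\le\varepsilon$.

Passing to the limit, each element of $\partial_Ad(p_0;\Gamma)$ agrees on $Y$ with an element of the compact set $-[0,1/\kappa]M$. As $Y$ is arbitrary, it belongs to that set. □

The two examples that follow share one construction. Let $W$ be a Banach space that is not tight, and take $(a_\alpha)\subset\mathbb B_{W^*}$ from Proposition 3.1 a). Put

$$L_\alpha=\operatorname{cl}\{\pm a_\beta:\beta\le\alpha\},\qquad L=\operatorname{cl}\{\pm a_\beta:\beta<\omega_1\},\qquad q(w)=\max_{m\in L}\langle m,w\rangle .$$

By (3.1) and (3.2), $L\setminus\{0\}=\bigcup_\alpha L_\alpha$. Every countable subset of $L\setminus\{0\}$ thus lies in one of the compact sets $L_\alpha$, none of which contains $0$. In particular there is $\kappa\in(0,1]$ with $\|m\|\ge\kappa$ on $L\setminus\{0\}$.

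The seminorm $q\le\|\cdot\|$ is not separable, because each countable subset of $W$ is annihilated by some $a_\alpha\ne0$. Hence there is an uncountable, norm bounded set that is uniformly separated for $q$. After rescaling, we get $\eta\in(0,1/16]$ and points $w_\alpha$, $\alpha<\omega_1$, with $\|w_\alpha\|\le1/8$ and $q(w_\alpha-w_\beta)\ge4\eta$ for $\alpha\ne\beta$.

Choose $\hat w$ with $q(\hat w)=1$, and $m_0\in L$ with $\langle m_0,\hat w\rangle=-1$. For $n\ge1$ put

$$c_{n,\alpha}=4^{-n}(\hat w+w_\alpha),\qquad\rho_n=4^{-n}\eta,\qquad B_{n,\alpha}=\{w:q(w-c_{n,\alpha})\le\rho_n\}.$$

Then $\|c_{n,\alpha}\|\to0$ as $n\to\infty$, uniformly in $\alpha$. On $B_{n,\alpha}$ we have $q(w-4^{-n}\hat w)\le4^{-n-1}$, and so

$$\tfrac34\,4^{-n}\le q(w)\le\tfrac54\,4^{-n}\quad\text{and}\quad\langle m_0,w\rangle<0\qquad(w\in B_{n,\alpha}). \tag{3.4}$$

By (3.4) and the separation of the $w_\alpha$, each point with $q(w)>0$ has a neighborhood meeting at most one set $B_{n,\alpha}$.

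**Proposition 3.3.** *If $Z$ is not tight, it contains a closed set $D\ni0$ that is normally stable at each of its points and is not compactly epi–Lipschitzian at $0$.*

*Proof.* Use the construction with $W=Z$. Let $D$ be the complement of the union of the open sets

$$O_{n,\alpha}=\{z:q(z-c_{n,\alpha})<\rho_n,\ \langle a_\alpha,z-c_{n,\alpha}\rangle<0\}.$$

Let $z$ be a boundary point of $D$. If $q(z)=0$, put $m=m_0$. Otherwise $z$ is on the boundary of exactly one $O_{n,\alpha}$. If $\langle a_\alpha,z-c_{n,\alpha}\rangle=0$, put $m=a_\alpha$; if not, choose $m\in L$ with $\langle m,z-c_{n,\alpha}\rangle=\rho_n$. In each case $m\in L\setminus\{0\}$, and $D$ contains all $z'$ near $z$ with $\langle m,z'-z\rangle\ge0$.

Apply Lemma 3.2 to $\Gamma=X\times D$ and $M=\{0\}\times L$. It shows that, at any point, the terms $z_k^*$ of a normal sequence of level $c$ lie in $[c,1/\kappa]L_\alpha$ for a single $\alpha$. This set is compact and omits $0$, so $D$ is normally stable.

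Now let $r>0$ and a norm compact set $K\subset Z$ be given. Since $K$ is separable, some $a_\alpha$ vanishes on $K$. Take $n$ with $\|c_{n,\alpha}\|\le r$, and $v\in r\mathbb B_Z$ with $\langle a_\alpha,v\rangle<0$. Then $c_{n,\alpha}\in D$, whereas $c_{n,\alpha}+t(v+K)\subset O_{n,\alpha}$ for small $t>0$. So (1.2) fails. □

**Proposition 3.4.** *Suppose that $X$ is not tight and $\dim Z=\infty$. Then there is a Lipschitzian mapping $G:X\rightrightarrows Z$ with closed graph that is partially normally stable in Clarke's sense at $(0,0)$, but is not partially compactly epi–Lipschitzian there.*

*Proof.* Use the construction with $W=X$, and take a weak–star null sequence $(b_n)$ in the unit sphere of $Z^*$. Put

$$\varphi_{n,\alpha}(x,z)=\big|\langle a_\alpha,x-c_{n,\alpha}\rangle+\langle b_n,z\rangle\big|+\frac1n\big(\|x-c_{n,\alpha}\|-\rho_n\big),$$

and let $\Gamma$ be the closed set on which all $\varphi_{n,\alpha}$ are nonnegative. If $\varphi_{n,\alpha}(x,z)\le0$, then $x\in B_{n,\alpha}$. So $(0,0)\in\Gamma$, and each $G(x)$ is obtained by removing at most one open slab from $Z$. Consequently

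$$d(z;G(x))=\sup_{n,\alpha}\max\{0,-\varphi_{n,\alpha}(x,z)\}.$$

This function is $2$–Lipschitz in $x$, so $G$ is Lipschitzian.

Let $p=(x,z)$ be a boundary point of $\Gamma$ with $q(x)>0$. Near $p$, the graph is defined by one inequality $\varphi_{n,\alpha}\ge0$, with equality at $p$. The function $\varphi_{n,\alpha}$ is a maximum of affine functions with gradients in the compact set

$$\{\pm(a_\alpha,b_n)\}+n^{-1}\mathbb B_{X^*}\times\{0\},$$

whose elements have norm at least $1$. At each nearby boundary point, an active gradient supplies the half–space required in Lemma 3.2. Taking closed convex hulls, we obtain

$$\partial_Cd(p;\Gamma)\subset[-1,1](a_\alpha,b_n)+n^{-1}\mathbb B_{X^*}\times\{0\}. \tag{3.5}$$

If $q(x)=0$, then $(m_0,0)$ supplies the half–space at $p$. By (3.4), for every $N$, Lemma 3.2 applies at $p$ with

$$M=2\mathbb B_{X^*}\times\big(\{0\}\cup\{\pm b_n:n\ge N\}\big).$$

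Letting $N\to\infty$ shows that $z^*=0$ on $\partial_Ad(p;\Gamma)$, and hence on $\partial_Cd(p;\Gamma)$.

Consider a normal sequence of level $c$ at the origin, in Clarke's sense. Each term is covered by (3.5), with indices $(n_k,\alpha_k)$, and $n_k\to\infty$ by (3.4). Thus

$$\|x_k^*-\lambda_ka_{\alpha_k}\|\to0,\qquad c\le|\lambda_k|\le1 .$$

All cluster points of $(x_k^*)$ lie in $[c,1]L_\alpha$, where $\alpha=\sup_k\alpha_k$, and so are nonzero. This proves the stability.

Finally, let $r,H,K$ be given. Choose $\alpha$ such that $a_\alpha$ vanishes on $H$. For each $n$, choose $z_n$ with $\langle b_n,z_n\rangle=\rho_n/n$ and $\|z_n\|\le2\rho_n$, and choose $v_n\in r\mathbb B_Z$ with $\langle b_n,v_n\rangle\le-r/2$. The points $p_n=(c_{n,\alpha},z_n)$ belong to $\Gamma$ and tend to the origin. For small $t>0$ and all $(h,k)\in H\times K$,

$$\varphi_{n,\alpha}\big(p_n+t(h,v_n+k)\big)=t\big(\langle b_n,v_n\rangle+\langle b_n,k\rangle+\|h\|/n\big).$$

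Since $b_n\to0$ uniformly on $K$, this is negative for large $n$. So (1.2) fails. □

**Theorem 3.5.** *Fix $X$ and $Z$. Consider all mappings $G:X\rightrightarrows Z$ with closed graph, and all points $\bar p$ of the graph around which $G$ is pseudo–Lipschitzian.*

i) *Partial uniform normal stability at $\bar p$ always implies that $G$ is partially compactly epi–Lipschitzian at $\bar p$ if and only if $Z$ is tight.*

ii) *Partial normal stability at $\bar p$ always implies this if and only if either $\dim Z<\infty$, or both $X$ and $Z$ are tight.*

*Proof.* The case $\dim Z<\infty$ is trivial, and otherwise sufficiency follows from Theorem 2.4. If $Z$ is not tight, the constant mapping given by Proposition 3.3 violates both implications. If $X$ is not tight and $\dim Z=\infty$, the mapping of Proposition 3.4 violates the second one. □

A partially compactly epi–Lipschitzian mapping is always partially normally stable [9, 14]. So assertion ii) describes exactly when these two notions coincide for pseudo–Lipschitzian mappings.

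## 4. The convex case

We now use part b) of Proposition 3.1. Given a convex cone $P\subset Z$, not necessarily pointed, we call $u$ an *upper bound* of a set $A$ if $u-A\subset P$.

**Proposition 4.1.** *If $Z$ fails (C), it contains a closed convex cone $P$ with the following properties:*

i) *every bounded sequence in $Z$ has an upper bound;*

ii) *$P$ is normally stable at each of its points;*

iii) *$P$ is compactly epi–Lipschitzian at none of its points. In particular, $P$ has empty interior.*

*Proof.* Take $(a_\alpha)\subset\mathbb B_{Z^*}$ satisfying (3.1) and (3.3). By separation there are $u_\alpha\in Z$ with $\langle a_\beta,u_\alpha\rangle\ge1$ for $\beta\le\alpha$. Using (3.1), choose recursively an uncountable set $I\subset\omega_1$ such that $\langle a_\beta,u_\alpha\rangle=0$ whenever $\alpha<\beta$ both lie in $I$. Put

$$P=\{z:\langle a_\beta,z\rangle\ge0\text{ for all }\beta\in I\}.$$

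Let $(v_k)$ be a sequence in $\mathbb B_Z$. There is $\alpha\in I$ such that $\langle a_\beta,v_k\rangle=0$ for all $k$ and all $\beta>\alpha$. For $\beta\in I$, the number $\langle a_\beta,u_\alpha-v_k\rangle$ is nonnegative if $\beta\le\alpha$ and zero if $\beta>\alpha$. This proves i).

Let $z_k^*$ be normals to $P$, at arbitrary points, with $\|z_k^*\|\ge c>0$. Choose $v_k\in\mathbb B_Z$ with $\langle z_k^*,v_k\rangle\le-c/2$, and let $u$ be an upper bound of $(v_k)$. Each $z_k^*$ is nonpositive on $P$, so $\langle z_k^*,u\rangle\le-c/2$ for all $k$. Hence $0$ is not a cluster point, which proves ii).

Let $z\in P$, let $r>0$, and let $K$ be norm compact. For some $\beta\in I$, the functional $a_\beta$ vanishes on $K\cup\{z\}$. If $v\in r\mathbb B_Z$ and $\langle a_\beta,v\rangle<0$, then $z+t(v+K)$ misses $P$ for every $t>0$. This proves iii). □

**Theorem 4.2.** *For any Banach spaces $X$ and $Z$, the following assertions are equivalent.*

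i) *$Z$ has property (C).*

ii) *Every mapping $G:X\rightrightarrows Z$ with closed convex graph that is pseudo–Lipschitzian around a point $\bar p$ of its graph, and partially normally stable at $\bar p$, is partially compactly epi–Lipschitzian at $\bar p$.*

iii) *Every closed convex subset of $Z$ that is normally stable at one of its points is compactly epi–Lipschitzian at that point.*

iv) *Every closed convex cone in $Z$ for which all bounded sequences have upper bounds has nonempty interior.*

*Proof.* Assume i), and let $G$ be as in ii). By (1.1), $\bar x$ is interior to the domain of $G$. So a normal $(x^*,0)$ to the convex set $\Gamma$ at $\bar p$ must have $x^*=0$. In view of (2.2), $G$ is partially uniformly normally stable at $\bar p$. Since $d(\cdot;\Gamma)$ is convex, this also holds in Clarke's sense, and Theorem 2.4 gives ii). Taking $G$ constant gives iii).

If $P$ is a cone as in iv), any countably many of the closed convex sets $v+P$, $v\in\mathbb B_Z$, have a common point. By (C), they all have a common point $u$. Then $u-\mathbb B_Z\subset P$, which proves iv).

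If i) fails, Proposition 4.1 contradicts each of ii), iii) and iv). □

The same cone completes the answer for Clarke's subdifferential, with no convexity assumption on $G$.

**Theorem 4.3.** *In the setting of Theorem 3.5, the following statements hold.*

i) *Partial uniform normal stability in Clarke's sense at $\bar p$ always implies that $G$ is partially compactly epi–Lipschitzian at $\bar p$ if and only if $Z$ has (C).*

ii) *Partial normal stability in Clarke's sense at $\bar p$ always implies this if and only if either $\dim Z<\infty$, or $X$ is tight and $Z$ has (C).*

*Proof.* Sufficiency follows from Theorem 2.4, the case $\dim Z<\infty$ being trivial. If $Z$ fails (C), the constant mapping whose value is the cone of Proposition 4.1 violates both implications. The remaining necessity in ii) is Proposition 3.4. □

REMARKS. 1) Corollary 3.9 of [9] allows a normally stable constraint set $D$ in problem $(P)$. By Theorem 4.2, this admits closed convex sets that are not compactly epi–Lipschitzian exactly when $Z$ fails (C). By Theorem 2.4 and Proposition 3.3, it admits such closed sets, convex or not, exactly when $Z$ is not tight.

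2) Weak–star null sequences of normals to the cone of Proposition 4.1 are norm null. The gap between sequential and topological normal compactness found in [11] therefore occurs in every Banach space without (C), already for a convex cone.
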